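\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,algorithm}
\usepackage[colorlinks=true]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{claim}[theorem]{Claim}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\E}{\mathbb{E}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cP}{\mathcal{P}}
\DeclareMathOperator{\Ldim}{Ldim}
\DeclareMathOperator{\Exp}{Exp}
\newcommand{\soa}{\mathrm{SOA}}

\title{Privately Learning Littlestone Classes Online\\ under a Memory Breach}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Every class of finite Littlestone dimension has a differentially private online learner, but the guarantee covers only the hypotheses that the learner publishes. We ask how many individuals must lose their privacy if an intruder also reads the learner's entire memory, once, at a time of its choice. We determine the worst-case answer exactly, in terms of the VC dimension $v$.

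Every Littlestone class has an $(\epsilon,\delta)$-private online learner for which a breach exposes at most $v-1$ examples. All other examples, past and future, remain private. This number does not depend on the Littlestone dimension, the horizon $T$, or the privacy parameters. Against an adaptive realizable adversary the learner makes $O((\log T+\mathrm{polylog}(1/\delta))/\epsilon)$ mistakes in expectation, where the constants and the exponent depend on the Littlestone dimension. Conversely, for every $v\ge2$ there is a class of VC and Littlestone dimension $v$ on which exposing only $v-2$ examples forces $\Omega(T)$ mistakes whenever $\delta\le T^{-2}$.
\end{abstract}

\section{Introduction}

Differential privacy and online learning are closely linked. A binary class is privately PAC learnable exactly when its Littlestone dimension is finite \cite{ALMM,BLM}. Golowich and Livni \cite{GL} showed that the same classes can be learned privately in the online model itself: a learner can publish a hypothesis in each of $T$ rounds, keep the whole sequence private, and make only logarithmically many mistakes.

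This guarantee assumes that the learner's memory stays secret. An online learner runs for a long time, during which its memory may be stolen, subpoenaed, or copied from a checkpoint. The known general algorithms \cite{GL,LWY25,Lyu} maintain many non-private learners, each with its own raw examples, and publish a hypothesis when enough of them support it. The number of raw examples they hold grows with the Littlestone dimension, with $1/\epsilon$ and with $\log(1/\delta)$. Asking for more private outputs thus puts more people at risk in a breach.

Pan-privacy \cite{DNPRY} asks that a single breach harm nobody. As we will see, this is already impossible in Littlestone dimension two. We therefore ask how many people a breach must harm. Say that a private learner has \emph{exposure} $k$ if its memory at any one time, together with all its past and future outputs, is differentially private for all but at most $k$ examples (\autoref{sec:setup} gives the definition). We prove the following.

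\begin{itemize}
\item Every class of finite Littlestone dimension $d$ and VC dimension $v$ has a private online learner with exposure $v-1$. It makes $O_d\big((\log T+\log^{O_d(1)}(1/\delta))/\epsilon\big)$ mistakes, even against an adversary that sees each hypothesis before choosing the example (Theorem~\ref{thm:upper}).
\item For every $v\ge2$ there is a class with $d=v$ on which every private learner with exposure $v-2$ makes $\Omega(\min\{T,\delta^{-1/2}\})$ mistakes, even on i.i.d.\ data (Theorem~\ref{thm:lower}).
\end{itemize}

The two dimensions thus have separate roles. The Littlestone dimension decides whether private online learning is possible. The VC dimension gives the exact worst-case number of people who must trust the learner's storage. The privately learnable classes form a hierarchy by exposure, which begins with pan-privacy and is strict at every level.

It is perhaps unexpected that $d$ does not enter the exposure. The number of examples that a private learner must \emph{see} cannot be bounded in terms of $v$ \cite{ALMM}, and it can grow at least linearly in $d$ when $v=2$ \cite{ST}. For these same classes of VC dimension two, one exposed example at a time is enough.

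\subsection{Related work}

After \cite{GL}, Li, Wang and Ye \cite{LWY25} obtained $2^{2^{O(d)}}\log(T/\delta)/\epsilon$ mistakes against adaptive adversaries. Lyu \cite{Lyu} obtained a bound polynomial in $d$ against oblivious ones, building on \cite{GGKM}. Lower bounds that grow with $T$ appear in \cite{CLNSS,DSS,LWY24,Sanyal}. Moran and Yan \cite{MY} give a PAC learner with sample complexity nearly linear in $d$. All these works trust the learner's memory.

Pan-privacy was introduced by Dwork et al.\ \cite{DNPRY}, combined with continual outputs in \cite{DNPR}, and developed in \cite{MMNW,AJM,BCJM}. The closest lower bounds are those of Cheu and Ullman \cite{CU}, who use a hybrid argument over the stream to show that agnostically learning parities is exponentially hard under pan-privacy. Our lower bound adapts that approach to learners that keep an adaptively chosen set of examples in the clear. Our hard class is that of Shamir's secret sharing scheme \cite{Shamir}. Similar algebraic classes separate pure from approximate privacy \cite{FX}, and separate statistical queries of different arities \cite{FG}. Ghazi, Kumar and Manurangsi \cite{GKM} privately learn Littlestone classes from users who each hold $\mathrm{poly}(d)$ examples; compare Corollary~\ref{cor:users}.

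Our combinatorial argument uses the \emph{good sets} of Malliaris and Shelah \cite{MS}, and the model-theoretic idea of defining a type by a majority vote. Related ideas appear in learning theory in \cite{MM,MY}. We add two facts: a vote among exactly $v$ examples suffices, and its outcome recurs along an arbitrarily ordered stream.

\section{Preliminaries}

\subsection{Online Learning}

Let $\cX$ be a finite or countable domain and let $\cH\subseteq\{0,1\}^{\cX}$. No bound below depends on $|\cX|$ or $|\cH|$. In round $t\in[T]$ the learner publishes $h_t:\cX\to\{0,1\}$, which need not lie in $\cH$. The adversary sees $h_t$ and chooses an example $e_t=(x_t,y_t)$. The round is a \emph{mistake} if $h_t(x_t)\ne y_t$. This is the strong adversary discussed in \cite[Section~2.1]{GL}. The adversary is \emph{realizable} if the examples are always consistent with some $h^\star\in\cH$, which may be chosen in hindsight.

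\paragraph{Dimensions.}
The VC dimension $v$ is the largest size of a set on which $\cH$ realizes every labeling. We assume $v\ge1$. The Littlestone dimension $d=\Ldim(\cH)$ is the largest depth of a complete binary tree, with points at its internal nodes and labels $0,1$ on their outgoing edges, in which every branch is consistent with a member of $\cH$. We put $\Ldim(\emptyset)=-1$. The \emph{dual} Littlestone dimension $d^*$ is the Littlestone dimension of the functions $h\mapsto h(x)$, for $x\in\cX$, on the domain $\cH$. We have $v\le d$, and $d^*\le2^{2^{d+2}}$ \cite{Bhaskar}.

\paragraph{The Standard Optimal Algorithm.}
For a nonempty $V\subseteq\cH$, let $V|_e$ be the set of members of $V$ that are correct on $e$. The predictor $\soa_V$ gives $x$ a label $y$ that maximizes $\Ldim(V|_{(x,y)})$. If $\soa_V$ errs on $e$, then $\Ldim(V|_e)<\Ldim(V)$ \cite{Littlestone}.

\subsection{Differential Privacy}

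A randomized algorithm $A$ is $(\epsilon,\delta)$-differentially private \cite{DMNS} if
\[\Pr[A(S)\in E]\le e^\epsilon\Pr[A(S')\in E]+\delta\]
for every event $E$ and all inputs $S,S'$ that differ in one entry. As usual, privacy is required on all inputs, realizable or not. A streaming algorithm is \emph{pan-private} if its state at any one time and its output are jointly differentially private \cite{DNPRY,AJM}.

\section{Problem Setup}\label{sec:setup}

A learner has a state $s_t$ after round $t$, starting from a random state $s_0$. The hypothesis $h_t$ is a function of $s_{t-1}$, and $s_t$ is computed from $s_{t-1}$, $e_t$ and fresh random bits. The state contains everything the learner remembers, including any keys or random bits that it retains. Its size is unrestricted.

Consider the following game with a hidden bit $\beta$. An adversary supplies examples adaptively. In one round $i$ of its choice it supplies two examples $e^0,e^1$, and the learner receives $e^\beta$. The adversary may also \emph{breach} the learner once: at a time $\tau$ of its choice, before or after round $i$, it reads $s_\tau$. The learner is not told. The adversary's \emph{view} consists of its own coins, all the hypotheses, and $s_\tau$. Each of its choices may depend on everything it has seen.

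\begin{definition}\label{def:exposure}
A learner is \emph{$(\epsilon,\delta)$-private with exposure $k$} if each state $s$ can be assigned a set $\Exp(s)\subseteq[T]$ of at most $k$ rounds so that the following holds. For every adversary, every event $E$ and both values of $\beta$,
\[
\Pr\nolimits_\beta\big[\mathrm{view}\in E\text{ and }i\notin\Exp(s_\tau)\big]\le e^\epsilon\Pr\nolimits_{1-\beta}[\mathrm{view}\in E]+\delta .
\]
If there is no breach, $\Exp(s_\tau)$ is taken to be empty.
\end{definition}

Without a breach this is the usual notion of privacy against an adaptive adversary \cite{GL,JRSS}, so the published hypotheses protect everyone. Exposure $0$ is pan-privacy with continual outputs. The definition restricts the information in the state and not its form. In particular, the state may reveal anything at all about the exposed examples.

\section{Main Results}

We begin with the upper bound.

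\begin{theorem}[Exposure $v-1$ suffices]\label{thm:upper}
Let $\cH$ have VC dimension $v\ge1$, Littlestone dimension $d<\infty$ and dual Littlestone dimension $d^*$. Let $0<\epsilon\le1$ and $0<\delta\le1/2$. Then:
\begin{itemize}
\item Algorithm~\ref{alg} is $(\epsilon,\delta)$-private with exposure $v-1$.
\item Against every adaptive realizable adversary, its expected number of mistakes is
\[
O\left(\frac{d(d^*+1)}{\epsilon}\Big(\log T+K_d\log^{d^*+1}\frac1\delta\Big)\right),
\]
where $K_d$ depends only on $d$.
\end{itemize}
\end{theorem}

For the lower bound, let the domain be the disjoint union of the planes $\F_p^2$ over all primes $p>v$. Let $\cP_v$ contain, for each such $p$ and each polynomial $f$ over $\F_p$ of degree less than $v$, the indicator of the graph $\{(u,f(u)):u\in\F_p\}$. Any $v$ distinct positive points determine the concept, so $\Ldim(\cP_v)\le v$. The points $(1,0),\dots,(v,0)$ of one plane are shattered. Hence both dimensions equal $v$.

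\begin{theorem}[Exposure $v-2$ does not suffice]\label{thm:lower}
Let $v\ge2$ and $\epsilon<\infty$. For every $(\epsilon,\delta)$-private learner with exposure $v-2$, there is an i.i.d.\ stream, realizable by $\cP_v$, on which it makes at least $\frac1{10}\min\{T,\delta^{-1/2}\}$ mistakes in expectation.
\end{theorem}

At $\delta=T^{-2}$, a single exposed example thus separates polylogarithmically many mistakes from linearly many. The same threshold appears in the standard pan-private model when each stream element is a user holding several examples.

\begin{corollary}\label{cor:users}
Consider realizable PAC learning from a stream of users, each holding $k$ i.i.d.\ examples, under $(\epsilon,\delta)$-pan-privacy for users, with $\epsilon,\delta$ as in Theorem~\ref{thm:upper}.
\begin{itemize}
\item If $k=v$, every class of VC dimension $v$ and Littlestone dimension $d$ can be learned to error $\kappa$, with probability $9/10$, from $O_{d,\kappa}(\log(1/\delta)/\epsilon)$ users.
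\item If $k=v-1\ge1$, every learner for $\cP_v$ with at most $1/(2k\sqrt\delta)$ users has expected error at least $1/5$ on some realizable distribution.
\end{itemize}
\end{corollary}

These results are information-theoretic. The algorithm keeps a table that may be infinite, and $K_d$ involves a Ramsey number. The exposure is optimal in the worst case over classes, but we do not claim that the mistake bound is optimal. We leave open whether the power of $\log(1/\delta)$ can be reduced to one, as it can with a trusted memory \cite{LWY25}.

\section{Algorithm}

The algorithm keeps a version space $V$ and predicts with $\soa_V$. It shrinks $V$ by a private vote among its subclasses. For a tuple $S$ of $v$ examples and $0\le b<v$, define
\begin{align*}
V[S,b]&=\{h\in V: h\text{ errs on at most $b$ entries of }S\},\\
\cC_V(S)&=\{V[S,b]:\ 0\le b<v,\ \ 0\le\Ldim(V[S,b])<\Ldim(V)\}.
\end{align*}
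The set of \emph{candidates} $\cC_V=\bigcup_S\cC_V(S)$ is countable, and we fix an enumeration of it. A candidate is a set of concepts. It is named by its position in the enumeration, so its name does not record which tuple produced it.

Let $\eta=\min\{\eta_v,2^{-d-1}\}$, where $\eta_v$ is the constant of Lemma~\ref{lem:vote} below. Put
\begin{gather*}
\rho=\tfrac14(\eta/2)^{d^*},\qquad \pi=\frac{\eta\rho^v}{8\,v!},\qquad D_0=\Big\lceil\frac{2v^2}{\eta\rho}\Big\rceil,\qquad \alpha=\frac\epsilon9,\\
L=\lceil\log_2(4v^2/\delta)\rceil,\qquad \Lambda=2v^2(L+1),\qquad m=4\Lambda+1,\qquad M=\Big\lceil\frac{8m}{\pi\rho}\Big\rceil,\\
n=D_0M^{d^*+1},\qquad \theta=n+\lceil\log_2T\rceil+3,\qquad \lambda_c=\tfrac14\min\{1,2^{c-\theta}\}\quad(c\in\mathbb Z).
\end{gather*}
A \emph{noise table} assigns to each candidate an independent integer $j\in[-\Lambda,\Lambda]$, drawn with probability proportional to $2^{-|j|/(2v^2)}$.

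\begin{algorithm}[ht]
\caption{\texttt{Queue-SOA}}\label{alg}
Set $V=\cH$ and open a phase.

\smallskip\noindent\textbf{To open a phase:} Draw $D$ uniformly from $\{D_0M^s:0\le s\le d^*\}$. Let $Q$ be an empty queue. Set the table $N$ equal to a fresh noise table $\xi$ on $\cC_V$. Draw a timer $c\ge0$ with $\Pr[c=j]=2^{-j-1}$.

\smallskip\noindent\textbf{In round $t$:}
\begin{enumerate}
\item Publish $h_t=\soa_V$ and receive $e_t$.
\item Declare the round \emph{active} with probability $\alpha$. If it is active and $h_t$ errs on $e_t$, call it a \emph{counted mistake} and do the following.
\begin{enumerate}
\item Increase $c$ by one.
\item With probability $1/D$, \emph{select} the example and append $(t,e_t)$ to $Q$.
\item If $Q$ now holds $v$ examples, add one \emph{vote} to $N(U)$ for each $U\in\cC_V(Q)$, and delete the oldest entry of $Q$.
\end{enumerate}
\item Do exactly one of three things: increase $c$ by one, with probability $\lambda_c$; close the phase, with probability $\lambda_c$; or do nothing.
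\end{enumerate}

\noindent\textbf{To close a phase:} Draw a fresh noise table $\xi'$. If some $U$ has $N(U)+\xi'(U)>2\Lambda$, replace $V$ by the first such $U$. Erase everything except $V$ and open a new phase.
\end{algorithm}

The state between rounds is $(V,D,Q,N,c)$. The exposed rounds are those in $Q$, of which there are at most $v-1$.

\subsection{Technical Overview}

\paragraph{Stable version spaces.}
Earlier algorithms look for a hypothesis that many subsamples produce. We look for a version space instead. Every candidate that receives a vote contains the target and has smaller Littlestone dimension, so electing any of them is progress. The difficulty is to make many tuples of only $v$ examples vote for \emph{exactly the same} subclass.

Say that a distribution over examples \emph{$\eta$-separates $U$ in $V$} if every $h\in U$ has error at most $\eta$, and every $h\in V\setminus U$ has error at least $1-\eta$. Uniform convergence would recover $U$ from $O(v)$ examples. The next lemma removes the constant factor.

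\begin{lemma}\label{lem:vote}
For each $v\ge1$ there is $\eta_v>0$ such that the following holds for all $0<\eta\le\eta_v$. Suppose that $V$ has VC dimension at most $v$, that $\emptyset\ne U\subsetneq V$, and that $P$ $\eta$-separates $U$ in $V$. Then
\[\Pr_{S\sim P^v}\big[U=V[S,b]\text{ for some }0\le b<v\big]\ge\eta .\]
\end{lemma}

\paragraph{Adversarial order.}
The forest of \cite{GL} collects all its subsamples in parallel, which makes them exchangeable. With a short queue the tuples must be collected one after another, and the adversary may change the data in between. We show that at one of $d^*+1$ time scales, many different intervals of the stream nevertheless separate the same subclass. The algorithm guesses this scale when it draws $D$.

\begin{lemma}\label{lem:persist}
For every $V\subseteq\cH$ and all examples $e_1,\dots,e_n$, there are a subclass $U\subseteq V$, a length $D=D_0M^s$ with $0\le s\le d^*$, and at least $\rho M$ disjoint intervals of $[n]$ of length $D$, with the following property. Each interval contains a set $A$ of at least $\rho D$ indices such that the uniform distribution on $(e_j)_{j\in A}$ $\eta$-separates $U$ in $V$.
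\end{lemma}

\paragraph{Publishing from a memory that may be read.}
The table is a thresholded histogram \cite{BNS}. Following \cite{DNPRY}, it receives noise both at the start and at the end. The first noise protects votes cast before a breach, and the second protects votes cast after it. The timer plays the role of the sparse vector technique \cite{DNRRV}, whose secret threshold would not survive a breach. Its spontaneous increments ensure that its value, even after a long wait, says little about any one mistake. Finally, by subsampling \cite{KLNRS}, it is enough to show that taking part raises the likelihood of a view by at most a constant factor.

\paragraph{The lower bound.}
Feed the learner random points. Suppose an unexposed point noticeably raises the learner's future accuracy on polynomials passing through that point and the exposed ones. An intruder can detect this by running the stolen state forward on such polynomials. So only the exposed points and the current one can be useful. If there are at most $v-1$ of these, they say nothing about the polynomial's value anywhere else.

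\section{Proofs}

\subsection{Proof of Theorem~\ref{thm:upper}}\label{sec:upper}

\paragraph{Privacy.}
By averaging over its coins, we may assume that the adversary is deterministic. Let $i$ be its challenge round. Let $P_\beta$ be the law of the view when the bit is $\beta$ and round $i$ is forced to be active. Let $P_\bot$ be the law when round $i$ is forced to be inactive; it does not depend on $\beta$.

\begin{lemma}\label{lem:privacy}
If $i$ is unexposed in every view of the event $E$, then $P_\beta(E)\le8P_\bot(E)+\delta$.
\end{lemma}

The true law of the view is $\Pr_\beta=(1-\alpha)P_\bot+\alpha P_\beta$. For such events the lemma therefore gives
\[
\Pr\nolimits_\beta[E]\le(1+7\alpha)P_\bot(E)+\delta\le\frac{1+7\alpha}{1-\alpha}\Pr\nolimits_{1-\beta}[E]+\delta\le e^{\epsilon}\Pr\nolimits_{1-\beta}[E]+\delta,
\]
which is Definition~\ref{def:exposure}.

\begin{proof}[Proof of Lemma~\ref{lem:privacy}]
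Let $\Phi$ be the phase that contains round $i$. The two experiments agree before round $i$. Later phases depend on $\Phi$ only through the class it passes on, so the adversary can simulate them. We may therefore stop when $\Phi$ closes, or at time $T$ if it never does. Call the breach \emph{late} if it reads the state of $\Phi$ at a time $\tau\ge i$.

We enlarge the view. Show the adversary each value of $D$, the activity coins of all rounds other than $i$, and all selection coins, which we toss in every round whether or not they are used. Also show it when each phase closes, and the table $N+\xi'$ at that moment. If there was no late breach, show it $\xi$ as well when $\Phi$ closes.

Fix an enlarged view, possible under $P_\beta$, in which $i$ is unexposed. It determines all the adversary's examples, and hence the counted mistakes and the votes in each experiment. If $e^\beta$ is not a mistake, the view has the same likelihood in both experiments, so assume that it is. We check below that any observed queue is the same in both. Since the timer and the noise tables use independent coins, the likelihood ratio is then the product of a ratio for the timer and a ratio for the tables.\footnote{For infinite tables, likelihoods are densities with respect to a common dominating measure. There are countably many possible vote vectors, each with finite support, so the ratio for the tables is a finite product.}

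\smallskip\emph{The timer.}
Let $\mu(c)$ be the probability that the timer of $\Phi$ behaves as observed before round $i$ and enters that round with value $c$. Let $g(c)$ be the probability that it behaves as observed from Step~3 of round $i$ onward, if it enters that step with value $c$. The two likelihoods are
\begin{equation}\label{eq:timer}
\sum_{c\ge0}\mu(c)g(c+1)\quad\text{under }P_\beta,\qquad\qquad \sum_{c\ge0}\mu(c)g(c)\quad\text{under }P_\bot .
\end{equation}
We show that their ratio is at most $4$.

Suppose first that $\Phi$ was not breached before round $i$. We claim that $\mu(c)\le4\mu(c+1)$ for all $c$. This holds for the initial distribution, and it is preserved by the shift in Step~2(a). An execution of Step~3 that does not close the phase replaces $\mu$ by
\[\mu'(c)=(1-2\lambda_c)\mu(c)+\lambda_{c-1}\mu(c-1),\qquad\text{where }\mu(-1)=0.\]
Since $\lambda_{c+1}-\lambda_c\le2(\lambda_c-\lambda_{c-1})$ for every $c$, we have
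\[
\mu'(c)\le(1-2\lambda_c+4\lambda_{c-1})\mu(c)\le(1-2\lambda_{c+1}+4\lambda_c)\mu(c)\le4\mu'(c+1).
\]
This proves the claim. Shifting the summation index in \eqref{eq:timer} then bounds the ratio by $4$.

Suppose instead that $\Phi$ was breached before round $i$. The only later observation of the timer is then the closing time. We claim that $g(c+1)\le2g(c)$ for all $c$, and argue backwards in time. The inequality holds at the end, where the function is $\lambda_c$ if the phase closes and $1$ if it does not. It is preserved by Step~2(a). An execution of Step~3 that does not close the phase replaces $g$ by $g'(c)=(1-2\lambda_c)g(c)+\lambda_cg(c+1)$, and
\[g'(c+1)\le g(c+1)\le2g'(c).\]
So in this case the ratio is at most $2$.

\smallskip\emph{The queue and the tables.}
If round $i$ is not selected, the queue and the votes are identical in the two experiments. Suppose that it is selected. Votes are cast by runs of $v$ consecutive selected examples. Inserting round $i$ creates at most $v$ runs and destroys at most $v-1$, and each run casts at most $v$ votes. So the difference $\Delta$ between the vote vectors under $P_\beta$ and $P_\bot$ satisfies $\|\Delta\|_1\le2v^2$. Once round $i$ has left the queue, the two queues coincide and $\Delta$ no longer changes.

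If the breach is late, it occurs after round $i$ has left the queue, because $i$ is unexposed. The same view then arises under $P_\bot$ when $\xi$ is replaced by $\xi+\Delta$ and $\xi'$ is unchanged. If there is no late breach, the same view arises when $\xi$ is unchanged and $\xi'$ is replaced by $\xi'+\Delta$; no change is needed if $\Phi$ never closes. In both cases the ratio for the tables is at most $2^{\|\Delta\|_1/(2v^2)}\le2$, unless a shifted entry leaves $[-\Lambda,\Lambda]$.

In both cases $\Delta$ is determined before the table being shifted has any effect on the view. A noise entry exceeds $\Lambda-2v^2=2v^2L$ in absolute value with probability at most $2^{-L}$. A union bound over two tables and $2v^2$ entries shows that the exceptional views have $P_\beta$-probability at most $4v^22^{-L}\le\delta$. All other views have likelihood ratio at most $4\cdot2=8$.
\end{proof}

\paragraph{Utility.}
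A candidate can pass the threshold $2\Lambda$ only if it has received a vote. It then equals $V[S,b]$ for a tuple $S$ of examples from the stream. By induction, $V$ always contains every member of $\cH$ that is consistent with the stream so far. We also need the following observation.

\begin{claim}\label{cl:drop}
Let $P$ be supported on mistakes of $\soa_V$ that are consistent with some $h^\star\in V$. If $P$ $\eta$-separates $U$ in $V$, then $0\le\Ldim(U)<\Ldim(V)$.
\end{claim}
\begin{proof}
The concept $h^\star$ has error zero, so it lies in $U$. Let $r=\Ldim(V)$, and suppose that $U$ shatters a tree of depth $r$. Choose $2^r$ members of $U$, one for each branch. Since $2^r\eta<1$, they are all correct on some $e$ in the support of $P$. Then $\Ldim(V|_e)\ge r$, although $\soa_V$ errs on $e$. This is a contradiction.
\end{proof}

\begin{lemma}\label{lem:phase}
Conditioned on the history before it opens, each phase either lowers $\Ldim(V)$ or is the last phase, with probability at least $1/(2(d^*+1))$.
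\end{lemma}
\begin{proof}
We first bound the probability that the phase closes with fewer than $n$ counted mistakes. The timer starts at $3$ or more with probability $1/8$. Otherwise $c\le n+1$ for as long as there are fewer than $n$ counted mistakes and Step~3 has done nothing. The probability that Step~3 acts during this period is at most $2T\lambda_{n+1}\le1/8$. So the phase closes early with probability at most $1/4$.

Now condition on the adversary's coins, the activity coins and the timer's randomness. The published hypothesis is constant during the phase. Hence this conditioning fixes the examples of the phase and its closing time, while $D$ and the selection coins keep their original distribution. Suppose the phase closes with at least $n$ counted mistakes, and apply Lemma~\ref{lem:persist} to the first $n$ of them. By Claim~\ref{cl:drop}, the resulting subclass $U$ is nonempty and has smaller Littlestone dimension than $V$. With probability $1/(d^*+1)$ the algorithm draws the length $D$ given by the lemma. Assume that it does.

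Consider one of the intervals, with its set $A$. A uniform $v$-tuple from $A$ repeats an index with probability at most $v^2/|A|\le\eta/2$. By Lemma~\ref{lem:vote}, at least $\frac\eta2|A|^v/v!$ subsets $S\subseteq A$ of size $v$ have $U\in\cC_V(S)$. If the selected indices of the interval form exactly such a set, then its members occupy the queue together and $U$ gets a vote. This has probability at least
\[
\frac{\eta(\rho D)^v}{2\,v!}\cdot D^{-v}\Big(1-\frac1D\Big)^{D}\ge\pi ,
\]
independently for different intervals. The expected number of such intervals is at least $\pi\rho M\ge8m$. By Chebyshev's inequality, $U$ gets at least $m$ votes with probability at least $3/4$. In that case $N(U)+\xi'(U)\ge m-2\Lambda>2\Lambda$, so $V$ is replaced by a candidate and its dimension drops. Altogether the probability is at least $\frac34\cdot\frac1{d^*+1}\cdot\frac34$.
\end{proof}

The dimension can drop at most $d$ times, so the expected number of phases is at most $2(d+1)(d^*+1)$. After $\theta$ counted mistakes in a phase, every round closes it with probability $1/4$. Hence each phase has at most $\theta+4$ counted mistakes in expectation, conditioned on the history before it opens. Finally, each mistake is counted with probability $\alpha$, by a coin tossed after the example is chosen. Therefore
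\[
\E\Big[\sum_{t=1}^T\mathbf 1[h_t(x_t)\ne y_t]\Big]\le\frac{18(d+1)(d^*+1)(\theta+4)}{\epsilon}.
\]
Since $v$ and $d^*$ are bounded in terms of $d$, we have $n\le K_d\log^{d^*+1}(1/\delta)$. This proves the theorem, given Lemmas~\ref{lem:vote} and~\ref{lem:persist}. \qed

\subsection{Proof of Theorem~\ref{thm:lower}}

Fix a large prime $p$. For $u,z\in\F_p$ and $y\in\{0,1\}$, let $e(u,z,y)$ be the example with point $(u,z+1-y)$ and label $y$. For a polynomial $f$ of degree less than $v$, let $P_f$ be the law of $e(u,f(u),y)$ for independent uniform $u$ and $y$. This distribution is realizable by $\cP_v$.

Fix $r<T$. We will show that if $f$ is uniform and the examples are drawn i.i.d.\ from $P_f$, then
\begin{equation}\label{eq:lower}
\Pr[h_{r+1}(x_{r+1})=y_{r+1}]\le\tfrac12+r^2\delta+o(1)\qquad\text{as }p\to\infty.
\end{equation}
Given this, each of the first $\min\{T,\lceil1/(2\sqrt\delta)\rceil\}$ rounds is a mistake with probability at least $1/5$ once $p$ is large. Fixing the worst $f$ then proves the theorem.

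For $t\le r$, let $F_t(s,f)$ be the probability that round $r+1$ is predicted correctly if the learner is in state $s$ after round $t$ and all later examples come from $P_f$.

Consider a \emph{null run}, in which the learner receives $e_t=e(u_t,z_t,y_t)$ with all $u_t,z_t,y_t$ independent and uniform. For $I\subseteq[t]$ with $|I|\le v-1$, put
\[
G_t(s,I)=\E_f\big[F_t(s,f)\ \big|\ f(u_j)=z_j\text{ for all }j\in I\big]
\]
if the $u_j$ with $j\in I$ are distinct, and $G_t(s,I)=0$ otherwise. Let $s_t$ be the states of the null run, and define
\[
I_0=\emptyset,\qquad I_t=(I_{t-1}\cup\{t\})\cap\Exp(s_t),\qquad a_t=\E\,G_t(s_t,I_t).
\]
Then $|I_t|\le v-2$, and $a_0$ is the left side of \eqref{eq:lower}.

The values of a uniform $f$ at any $v$ distinct points are independent and uniform. In particular, given its values at the points $u_j$ with $j\in I_r$, its value at any other point is uniform. A test point with such a first coordinate is independent of its label, so
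\begin{equation}\label{eq:end}
a_r\le\tfrac12+v/p .
\end{equation}

\paragraph{Adding an example.}
Condition on the null run up to time $t-1$, and on a value of $u_t$ outside $\{u_j:j\in I_{t-1}\}$. If these $u_j$ are distinct, the following two procedures give the same law of $(f,e_t)$. The first draws $f$ subject to the constraints in $I_{t-1}$ and sets $z_t=f(u_t)$. The second draws $z_t$ uniformly and then draws $f$ subject to the constraints in $I_{t-1}\cup\{t\}$. If the $u_j$ are not distinct, then $G_{t-1}(s_{t-1},I_{t-1})=0$. It follows that
\begin{equation}\label{eq:add}
a_{t-1}\le\E\,G_t(s_t,I_{t-1}\cup\{t\})+v/p .
\end{equation}

\paragraph{Removing the unexposed examples.}
Let $\gamma=p^{-1/3}$. For $i\le t$, let $B_{t,i}$ be the set of states $s$ such that
\[G_t(s,I\cup\{i\})>G_t(s,I)+\gamma\quad\text{for some }I\subseteq[t]\setminus\{i\}\text{ with }|I|\le v-2 .\]
This set is determined by $e_1,\dots,e_t$.

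\begin{claim}
$\Pr[s_t\in B_{t,i}\text{ and }i\notin\Exp(s_t)]\le e^\epsilon t^vp^{-1/3}+\delta$.
\end{claim}
\begin{proof}
Let $s_t'$ be the state reached when $e_i$ is replaced by a fixed example. Apply Definition~\ref{def:exposure} to each fixed sequence $e_1,\dots,e_t$, with a breach at time $t$, and average. The probability in the claim is then at most $e^\epsilon\Pr[s'_t\in B_{t,i}]+\delta$.

Fix $s'_t$ and the examples other than $e_i$. The pair $(u_i,z_i)$ remains uniform. Fix also $I$. We may assume that its points $u_j$ are distinct, since otherwise the inequality defining $B_{t,i}$ fails. Let $f$ be uniform subject to the constraints in $I$, and write $F=F_t(s'_t,f)$. For $u\notin\{u_j:j\in I\}$ put
\[\phi_u(z)=\E[F\mid f(u)=z]-\E F .\]
Since $|I|+2\le v$, these values $f(u)$ are uniform and pairwise independent. The spaces of mean-zero functions of $f(u)$ are therefore mutually orthogonal, and $\phi_u(f(u))$ is the projection of $F$ onto one of them. Bessel's inequality gives $\sum_u\E_z\phi_u(z)^2\le1$.

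By Markov's inequality, $G_t(s_t',I\cup\{i\})>G_t(s'_t,I)+\gamma$ has probability at most $1/(p\gamma^2)=p^{-1/3}$ over $(u_i,z_i)$. A repeated value of $u_i$ contributes nothing, as the left side is then zero. There are at most $t^v$ sets $I$, and a union bound finishes the proof.
\end{proof}

Suppose the event in the claim occurs for no $i\le t$. We pass from $I_{t-1}\cup\{t\}$ to $I_t$ by deleting at most $v-1$ unexposed indices, one at a time. Each deletion leaves a set of size at most $v-2$, so it lowers $G_t(s_t,\cdot)$ by at most $\gamma$. Together with \eqref{eq:add}, this gives
\[
a_{t-1}\le a_t+v/p+v\gamma+t\big(e^\epsilon t^vp^{-1/3}+\delta\big).
\]
Summing over $t\le r$ and using \eqref{eq:end} proves \eqref{eq:lower}. \qed

\subsection{Proof of Lemma~\ref{lem:vote}}

By Ramsey's theorem, applied once for each subset size, there is $R=R(v)$ with the following property. Whenever the subsets of $[R]$ are colored with four colors, there is $J\subseteq[R]$ of size $v+1$ such that the color of a subset of $J$ depends only on its size. Put $\eta_v=1/(4R2^R)$.

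Draw $e_1,\dots,e_R$ independently from $P$. Call a set of indices \emph{missed} if some $h\in U$ errs on all its examples. Call it \emph{hit} if some $h\in V\setminus U$ is correct on all its examples. Both properties pass to subsets, and the empty set has both.

For each missed set and each hit set, choose a witness $h$ using only the examples in that set. Every other example is independent of this choice. The witness of a missed set errs on it with probability at most $\eta$, and the witness of a hit set is correct on it with probability at most $\eta$. So the following holds with probability at least $1-2R2^R\eta\ge1/2$:
\begin{quote}
Every missed set is exactly the set of indices on which its witness errs. Every hit set is exactly the set of indices on which its witness is correct.
\end{quote}

Assume this event. Color each set by whether it is missed and whether it is hit, and take $J$ as above. There are $a,b\ge0$ such that the missed subsets of $J$ are those of size at most $b$, and the hit subsets are those of size at most $a$.

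We claim that $a+b<v$. Otherwise, since $|J|=v+1$, every $B\subseteq J$ satisfies $|B|\le b$ or $|J\setminus B|\le a$. In either case some witness errs on $B$ and on no other index of $J$. Thus $V$ shatters $v+1$ points, a contradiction.

Let $S$ consist of any $v$ examples indexed by $J$. Members of $U$ err on at most $b$ of them. Members of $V\setminus U$ err on at least $v-a>b$ of them. Hence $U=V[S,b]$, and $b<v$.

So with probability at least $1/2$, one of the $\binom Rv$ subsets of size $v$ has the required property. Each of them is distributed as $P^v$. The probability in the lemma is therefore at least $1/(2\binom Rv)\ge\eta$. \qed

\subsection{Proof of Lemma~\ref{lem:persist}}\label{sec:persist}

We run the good-set extraction of \cite{MS} while also descending through time scales.

Let $A$ be a nonempty set of indices whose examples share a label. Define its \emph{rank} to be the Littlestone dimension of the functions $h\mapsto h(x_j)$, for $j\in A$, on the domain $\cH$. The rank lies between $0$ and $d^*$, and it does not increase when we pass to a subset. The empty set has rank $-1$.

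Each $h\in V$ splits $A$ into the indices on which it errs and those on which it is correct. At least one part has smaller rank than $A$. Otherwise, placing $h$ at the root above shattered trees for the two parts would give a deeper tree for $A$. Let $U_A$ be the set of $h\in V$ whose error part has smaller rank than $A$. The \emph{minority} of $h$ is its error part if $h\in U_A$, and its correct part otherwise. Every minority has smaller rank than $A$.

Put $\rho_j=\frac12(\eta/2)^j$. At stage $j$ we have an interval $W$ of length $D_0M^{d^*+1-j}$ and a set $A\subseteq W$, of rank at most $d^*-j$, with $|A|\ge\rho_j|W|$. At stage $0$ we take $W=[n]$ and let $A$ be the indices with the more common label.

Cut $W$ into $M$ intervals of length $D=D_0M^{d^*-j}$. Call such an interval $W'$ \emph{dense} if $|A\cap W'|\ge\rho_jD/2$. The other intervals contain at most $\rho_j|W|/2$ elements of $A$ in total. So at least $\rho_jM/2$ intervals are dense. There are two cases.
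\begin{itemize}
\item For some dense $W'$ and some $h\in V$, the minority of $h$ contains more than an $\eta$ fraction of $A\cap W'$. Replace $W$ by $W'$, and replace $A$ by the part of this minority that lies in $W'$. The new set has smaller rank and has density at least $\rho_{j+1}$, so we have reached stage $j+1$.
\item Otherwise, for every dense $W'$, the uniform distribution on the examples indexed by $A\cap W'$ $\eta$-separates $U_A$ in $V$. We stop and take $U=U_A$.
\end{itemize}
Nonempty sets have nonnegative rank, so we stop at some stage $j\le d^*$. Since $\rho_j/2\ge\rho$, the dense intervals have the required properties. \qed

\subsection{Proof of Corollary~\ref{cor:users}}

For the upper bound, use phases of fixed length, with no queue and no timer. Each user is active with probability $\alpha$. An active user with examples $S$ votes for every member of $\cC_V(S)$. Tables are opened and closed as in Algorithm~\ref{alg}. At the first phase that leaves $V$ unchanged, output $\soa_V$. There are at most $d+1$ phases, and the target always stays in $V$. Pan-privacy follows from the table argument of Lemma~\ref{lem:privacy}, now with $\|\Delta\|_1\le v$, and the subsampling calculation after its statement.

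Suppose $\soa_V$ has error more than $\kappa$. Let $A$ be the set of its mistakes, in the support of the distribution, that carry the more likely label. Define ranks and minorities as in \autoref{sec:persist}. While some minority has more than an $\eta$ fraction of the mass of $A$, replace $A$ by that minority. This happens at most $d^*$ times. The final set has mass at least $\kappa\eta^{d^*}/2$, and the distribution conditioned on it $\eta$-separates $U_A$ in $V$.

By Claim~\ref{cl:drop} and Lemma~\ref{lem:vote}, each user votes for $U_A$ with probability at least $\alpha\eta(\kappa\eta^{d^*}/2)^v$. With $O_{d,\kappa}(\log(1/\delta)/\epsilon)$ users per phase, $U_A$ gets $m$ votes except with probability $1/(10(d+1))$, and then $V$ changes. A union bound over the phases proves the first part.

For the second part, convert the learner into an online learner that buffers the examples of the current user and publishes a constant hypothesis until the last user has been processed. Between rounds its buffer holds at most $k-1=v-2$ examples, which we declare exposed. Its state is private for all other examples, which is all that the proof of \eqref{eq:lower} uses. Apply \eqref{eq:lower} with $r\le1/(2\sqrt\delta)$ equal to the total number of examples. \qed

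\begin{thebibliography}{99}\small
\bibitem{ALMM} N. Alon, R. Livni, M. Malliaris and S. Moran. Private PAC learning implies finite Littlestone dimension. STOC 2019.
\bibitem{AJM} K. Amin, M. Joseph and J. Mao. Pan-private uniformity testing. COLT 2020.
\bibitem{BCJM} V. Balcer, A. Cheu, M. Joseph and J. Mao. Connecting robust shuffle privacy and pan-privacy. SODA 2021.
\bibitem{Bhaskar} S. Bhaskar. Thicket density. \emph{Journal of Symbolic Logic}, 2021.
\bibitem{BLM} M. Bun, R. Livni and S. Moran. An equivalence between private classification and online prediction. FOCS 2020.
\bibitem{BNS} M. Bun, K. Nissim and U. Stemmer. Simultaneous private learning of multiple concepts. ITCS 2016.
\bibitem{CU} A. Cheu and J. Ullman. The limits of pan privacy and shuffle privacy for learning and estimation. STOC 2021.
\bibitem{CLNSS} E. Cohen, X. Lyu, J. Nelson, T. Sarl\'os and U. Stemmer. Lower bounds for differential privacy under continual observation and online threshold queries. COLT 2024.
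\bibitem{DSS} D. Dmitriev, K. Szab\'o and A. Sanyal. On the growth of mistakes in differentially private online learning: a lower bound perspective. COLT 2024.
\bibitem{DMNS} C. Dwork, F. McSherry, K. Nissim and A. Smith. Calibrating noise to sensitivity in private data analysis. TCC 2006.
\bibitem{DNPR} C. Dwork, M. Naor, T. Pitassi and G. Rothblum. Differential privacy under continual observation. STOC 2010.
\bibitem{DNPRY} C. Dwork, M. Naor, T. Pitassi, G. Rothblum and S. Yekhanin. Pan-private streaming algorithms. ICS 2010.
\bibitem{DNRRV} C. Dwork, M. Naor, O. Reingold, G. Rothblum and S. Vadhan. On the complexity of differentially private data release. STOC 2009.
\bibitem{FG} V. Feldman and B. Ghazi. On the power of learning from $k$-wise queries. ITCS 2017.
\bibitem{FX} V. Feldman and D. Xiao. Sample complexity bounds on differentially private learning via communication complexity. COLT 2014.
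\bibitem{GGKM} B. Ghazi, N. Golowich, R. Kumar and P. Manurangsi. Sample-efficient proper PAC learning with approximate differential privacy. STOC 2021.
\bibitem{GKM} B. Ghazi, R. Kumar and P. Manurangsi. User-level private learning via correlated sampling. arXiv:2110.11208, 2021.
\bibitem{GL} N. Golowich and R. Livni. Littlestone classes are privately online learnable. NeurIPS 2021. arXiv:2106.13513.
\bibitem{JRSS} P. Jain, S. Raskhodnikova, S. Sivakumar and A. Smith. The price of differential privacy under continual observation. ICML 2023.
\bibitem{KLNRS} S. Kasiviswanathan, H. Lee, K. Nissim, S. Raskhodnikova and A. Smith. What can we learn privately? FOCS 2008.
\bibitem{LWY24} B. Li, W. Wang and P. Ye. The limits of differential privacy in online learning. NeurIPS 2024.
\bibitem{LWY25} B. Li, W. Wang and P. Ye. Private online learning against an adaptive adversary: realizable and agnostic settings. arXiv:2510.00574, 2025.
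\bibitem{Littlestone} N. Littlestone. Learning quickly when irrelevant attributes abound: a new linear-threshold algorithm. \emph{Machine Learning}, 1988.
\bibitem{Lyu} X. Lyu. Private learning of Littlestone classes, revisited. STOC 2026. arXiv:2510.00076.
\bibitem{MM} M. Malliaris and S. Moran. The unstable formula theorem revisited via algorithms. Preprint, 2022.
\bibitem{MS} M. Malliaris and S. Shelah. Regularity lemmas for stable graphs. \emph{Transactions of the AMS}, 2014.
\bibitem{MMNW} D. Mir, S. Muthukrishnan, A. Nikolov and R. Wright. Pan-private algorithms: when memory does not help. arXiv:1009.1544, 2010.
\bibitem{MY} S. Moran and C. Yan. Nearly linear private learning of Littlestone classes. arXiv:2610.23160, 2026.
\bibitem{Sanyal} A. Sanyal. Private online learning and prediction for Littlestone classes. arXiv:2610.06822, 2026.
\bibitem{Shamir} A. Shamir. How to share a secret. \emph{Communications of the ACM}, 1979.
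\bibitem{ST} U. Stemmer and E. Tsfadia. Refuting the log-star conjecture for private learning. arXiv:2611.39890, 2026.
\end{thebibliography}

\end{document}
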